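# Which kinetic energies force long-time convergence for Hamilton–Jacobi equations in the Wasserstein space?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $\partial_tU+\int h(D_mU)\,dm=F(m)$ on $\mathcal P_2(\mathbb T^d)$, $d\ge1$, where $h$ is smooth with quadratic growth. We determine the $h$ for which $U-\lambda t$ converges for every Lipschitz potential and every Lipschitz initial datum, $\lambda$ being the ergodic constant. Either $h$ is convex and constant on each segment on which it is affine, or $h$ is nondecreasing along rays from the origin. The main result is the necessity: for every other $h$ we construct a Lipschitz potential and a non-stationary time-periodic viscosity solution. We also show that the pointwise strict convexity condition of Barles–Souganidis does not imply convergence in the Wasserstein space.

## 1. Introduction

Let $\mathcal P_2=\mathcal P_2(\mathbb T^d)$, with the Wasserstein distance $\mathbf d_2$. Given a kinetic energy $h:\mathbb R^d\to\mathbb R$ and functions $F,G:\mathcal P_2\to\mathbb R$, we study the long-time behavior of
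$$\begin{cases}\partial_tU+\displaystyle\int_{\mathbb T^d}h\big(D_mU(t,m,x)\big)\,m(dx)=F(m),&(t,m)\in(0,\infty)\times\mathcal P_2,\\ U(0,\cdot)=G.\end{cases}\tag{HJB}$$
We do not assume that $h$ is convex.

### 1.1. Long-time behavior in finite dimensions

For $\partial_tu+H(x,Du)=0$ on the torus, two mechanisms for the convergence of $u-\lambda t$ were found at the outset. Fathi [Fa] used strict convexity. Namah–Roquejoffre [NR] treated convex Hamiltonians that are minimal at $p=0$. Barles–Souganidis [BS1] gave a PDE argument covering both, together with some non-convex Hamiltonians. For refinements see [DS, II, BIM].

Convergence can fail [BS1, BS2], as it can for time-periodic Hamiltonians [FM]. In those counterexamples the Hamiltonian is chosen for the purpose. The basic one is affine near $p=0$, so that small waves are simply transported.

### 1.2. The problem in infinite dimensions and our results

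On $\mathcal P_2$, Gangbo–Tudorascu [GT] developed weak KAM theory for the mechanical Hamiltonians $\frac12|p+c|^2-F(m)$. Bayraktar–Zitridis [BZ] recently proved the convergence of $U-\lambda t$ under an integral version, (i-SCA), of the Barles–Souganidis condition. This covers all strongly convex Hamiltonians of quadratic growth. It also covers a non-convex example coming from a zero-sum game, whose non-convex term is switched off wherever the potential is above its minimum.

That example suggests a question: *how much non-convexity can a kinetic energy have if convergence is to hold whatever the interaction $F$?*

We answer it for smooth $h$ of quadratic growth and Lipschitz $F$. Two classes of $h$, which correspond to the two classical mechanisms, always give convergence. **Every other $h$ has a time-periodic solution for a suitable $F$.** This holds in every dimension, however small the region of non-convexity and wherever it lies. In particular $h$ need not be affine anywhere. We know of no earlier converse of this kind.

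The new part is the construction of periodic solutions. Convergence in the two good classes follows by adapting known arguments, and we include the proof to make the classification complete.

### 1.3. Organization of the paper

Section 2 states the results, and Section 3 collects facts on viscosity solutions. Section 4 gives applications. Section 5 proves the main theorem. Section 6 concerns the pointwise Barles–Souganidis condition. Appendix A treats the two good classes.

### 1.4. Notation

We write $\mathcal H=L^2(\Omega;\mathbb R^d)$, where $\Omega$ is atomless and $\mathcal H$ is separable. The *law* of $Z\in\mathcal H$ means the law of its projection to $\mathbb T^d$. A function $\Phi$ on $\mathcal P_2$ has the lift $\hat\Phi(Z)=\Phi(\text{law of }Z)$; we omit the hat when no confusion can arise. We put
$$\hat h(P)=\mathbb E[h(P)],\qquad\mathcal R[W]=\partial_tW+\hat h(DW).$$
The positive constants $c,C$ may change from line to line.

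## 2. Assumptions and main results

### 2.1. Assumptions

Throughout the paper we assume:

**(A)** $h\in C^\infty(\mathbb R^d)$, with $c|p|^2-C\le h(p)\le C(1+|p|^2)$ and $|Dh(p)|\le C(1+|p|)$.

The two good classes are:

**(C)** $h$ is convex, and it is constant on every segment on which it is affine.

**(R)** $p\cdot Dh(p)\ge0$ for all $p$; that is, $h$ is nondecreasing along rays from the origin.

### 2.2. Main result

**Theorem 2.1.** *Assume (A), and suppose that $h$ satisfies neither (C) nor (R). Then there is a $\mathbf d_2$-Lipschitz $F$ for which the equation in (HJB) has a Lipschitz $L$-viscosity solution that is periodic in time and not stationary.*

**Theorem 2.2.** *Under (A), the following are equivalent.*

1. *For all $\mathbf d_2$-Lipschitz $F$ and $G$, there is $\lambda\in\mathbb R$ such that $U(t,\cdot)-\lambda t$ converges uniformly as $t\to\infty$.*
2. *$h$ satisfies (C) or (R).*

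Theorem 2.1 gives $1\Rightarrow2$, and Appendix A gives $2\Rightarrow1$.

**Remark 2.1.** For Lipschitz $F$, the Hamiltonian $h(p)-F(m)$ satisfies assumption (A1) of [BZ]. Our $F$ depends on $h$. We make no claim about smoother potentials or typical ones.

### 2.3. Outline of the proof

**Step 1.** The failure of (R) gives a closed orbit of finitely many atoms with $\oint P\cdot dX=0$. This identity allows the orbit to be a characteristic of a single-valued stationary solution.

**Step 2.** The failure of (C) lets us vary the energy of the orbit without changing its period, so that a wave can travel around it without spreading. For convex $h$ we use a flat piece of the graph. For non-convex $h$ we use five atoms, and we balance the concave and convex directions to obtain a cylinder of repelling closed orbits with a common period.

**Step 3.** We transfer the wave to $\mathcal P_2$ by means of barriers. In the non-convex case these must also control the mass that does not sit at the atoms.

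## 3. Viscosity solutions

As in [GMS, BZ], $U$ is an *$L$-viscosity solution* if its lift is a viscosity solution of $\mathcal R[\hat U]=\hat F$ on $(0,\infty)\times\mathcal H$. For Lipschitz $F$ and $G$ we use three known facts.

- **Well-posedness** [BZ, Propositions 3.2 and 5.1, Theorem 3.1]. There is a unique solution. It is Lipschitz on $[0,\infty)\times\mathcal P_2$, and $U-\lambda t$ is bounded for a unique $\lambda$.
- **Comparison** [CL]. Let $W_1,W_2$ be a Lipschitz subsolution and a Lipschitz supersolution on $[0,\infty)\times\mathcal H$, bounded for bounded times. Then $W_1-W_2\le\sup(W_1-W_2)(0,\cdot)$. These functions need not be lifts.
- **Control formula** (see [GMS] and [BZ, Remark 3.2]). If $h$ is convex, with Legendre transform $L$, then
$$\hat U(t,Z)=\inf_{\gamma_t=Z}\Big\{\hat G(\gamma_0)+\int_0^t\big(\mathbb E[L(\dot\gamma_s)]+\hat F(\gamma_s)\big)\,ds\Big\},\tag{3.1}$$
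where $\gamma\in H^1(0,t;\mathcal H)$.

Call $\Phi(t,m)$ *regular* if its lift is $C^1$, and $\partial_t\Phi(t,m)$ and $D_m\Phi(t,m,z)$ are locally Lipschitz. Then $\mathcal R[\Phi]$ is a locally Lipschitz function of $(t,m)$. Smooth functions of finitely many integrals $\int f_j\,dm$, with $f_j$ smooth, are regular, and they are dense in $C(\mathcal P_2)$. Hence regular cutoff functions exist.

**Lemma 3.1.** *Let $\underline U$ be regular and $T$-periodic. Let $F\ge\max_t\mathcal R[\underline U](t,\cdot)$ be Lipschitz, and let $U$ solve (HJB) with $G=\underline U(0,\cdot)$. Suppose that for some $t_0\ge0$ and $m_0$,*
$$\sup_{j\in\mathbb N}U(t_0+jT,m_0)<\max_t\underline U(t,m_0).$$
*Then there is a non-stationary $T$-periodic Lipschitz solution.*

*Proof.* By comparison, $U\ge\underline U$. Thus $U(T,\cdot)\ge U(0,\cdot)$, and $U(\cdot+jT,\cdot)$ is nondecreasing in $j$. This sequence is equi-Lipschitz and bounded at one point, so it converges locally uniformly to a periodic solution $U_\infty\ge\underline U$. By hypothesis, $U_\infty(\cdot,m_0)$ is not constant. ∎

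## 4. Applications

We first consider mechanical Hamiltonians with a general kinetic energy.

**Corollary 4.1.** *Assume (A). Convergence holds for $h(p+c)-F(m)$, for all $c\in\mathbb R^d$ and all Lipschitz $F,G$, if and only if $h$ satisfies (C). If (C) fails, then for every $c$ that does not minimize $h$, some Lipschitz $F$ gives a non-stationary periodic solution.*

*Proof.* Condition (C) is invariant under translation, and $h(\cdot+c)$ can satisfy (R) only if $c$ minimizes $h$. ∎

**Corollary 4.2.** *Let $h(p)=g(|p|)$ satisfy (A). Convergence holds for all Lipschitz $F,G$ if and only if $g$ is nondecreasing on $[0,\infty)$.*

*Proof.* A convex radial function satisfies (R). ∎

For example, the real-analytic double well $h(p)=\frac12|p|^2+2e^{-|p|^2}$ has non-stationary periodic solutions for a suitable $F$, in every dimension.

## 5. Proof of the main result

In this section both (C) and (R) fail.

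### 5.1. A closed orbit of zero action

Call $r\in\mathbb R^d$ *good* if $h(p)-r\cdot p$ has a unique minimum point $p_*$, and $D^2h(p_*)>0$. The good vectors form an open set, by coercivity. They have full measure, because the Legendre transform of $h$ is differentiable almost everywhere and Sard's theorem applies to $Dh$.

Let $\Phi(p)=(Dh(p),\,p\cdot Dh(p))$, and let $\mathcal C$ be the interior of the convex hull of $\Phi(\mathbb R^d)$. Part (ii) below is a form of the loop lemma of convex integration [Gr].

**Lemma 5.1.** *(i) There is a good $r\in\mathbb Q^d\setminus\{0\}$ with $(r,0)\in\mathcal C$.*

*(ii) Let $z\in\mathcal C$. There is a smooth $q:[0,1]\to\mathbb R^d$, equal to $p_*$ near $0$ and $1$, with $\int_0^1\Phi(q)=z$. It can be made to pause, for a positive time, at each of finitely many prescribed points.*

*Proof.* (i) Suppose that $(p_0+bp)\cdot Dh(p)$ is constant, with $(p_0,b)\neq0$. Since $Dh$ is onto, $b\ne0$. The constant is then zero, so $h$ is constant on rays from $-p_0/b$, which is impossible. Thus $\Phi(\mathbb R^d)$ lies in no hyperplane, and $\mathcal C\neq\emptyset$.

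The function $p\cdot Dh(p)$ takes both signs, because (R) fails and $h$ is coercive. So $\mathcal C$ meets $\mathbb R^d\times\{0\}$ in a nonempty relatively open set.

(ii) Choose points $p_j$, including the prescribed ones, with $z$ interior to the convex hull of the $\Phi(p_j)$. Take a smooth loop based at $p_*$ that pauses at each $p_j$, and let $z_0$ be the mean of $\Phi$ along it. Run the loop in time $\delta$, and lengthen its pauses by $t_j\ge0$ with $\sum t_j=1-\delta$. The new mean is $\delta z_0+\sum t_j\Phi(p_j)$. For small $\delta$ it can be made equal to $z$. ∎

Fix $r$ as in (i). After a linear change of variables and a rescaling of time, we may assume
$$D^2h(p_*)=\mathrm{Id},\qquad|r|=1.$$
This replaces $\mathbb Z^d$ by another lattice, whose shape plays no role. Let $T>0$ be minimal with $Tr$ in the lattice.

Choose $\alpha\in(0,1)$ such that
$$(r,a)\in\mathcal C,\qquad a:=\big(1-(1-\alpha)^{-2}\big)\,p_*\cdot r;\tag{5.1}$$
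any small $\alpha$ will do. Let $q$ be a loop for $z=(r,a)$. Let $P^n$ be the $T$-periodic path that equals $p_*$ on $J=[0,\alpha T]$ and runs $n$ times through $q$ on $[\alpha T,T]$. The mean of $\Phi(P^n)$ is $\big(r,-\frac\alpha{1-\alpha}\,p_*\cdot r\big)$.

We use $K$ atoms, with pairwise distinct masses $w_i$ summing to $1$, and $T$-periodic momenta $P_i(s)$. Atoms of total mass $\alpha$, including the last one, have $P_i\equiv p_*$. For the others, $\Phi(P_i)$ has the same mean as $\Phi(P^n)$. The positions are
$$X_i(s)=a_i+rs+\zeta_i(s),\qquad\zeta_i(s)=\int_0^s\big(Dh(P_i)-r\big).$$
Here the $a_i$ are distinct points of the torus. We take $\eta>0$ such that their mutual distances and the injectivity radius exceed $50\eta$. In both cases below, $\zeta_i=O(1/n)$, and we take $n$ so large that $|\zeta_i|\le\eta$.

Let $\mathcal E=(\mathbb R^d)^K$, with inner product $\langle x,y\rangle=\sum w_i\,x_i\cdot y_i$ and corresponding gradient $\nabla$. A partition $(\Omega_i)$ of $\Omega$ with $\mathbb P(\Omega_i)=w_i$ identifies $\mathcal E$ with a subspace of $\mathcal H$. So $\hat h$ and $\mathcal R$ make sense on $\mathcal E$. By construction,
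$$\dot X=\nabla\hat h(P),\qquad\int_0^T\langle P,\dot X\rangle\,ds=0.\tag{5.2}$$

The path $X$ projects to an embedded circle $\Gamma\subset(\mathbb T^d)^K$. For $x$ near $\Gamma$, let $s(x)\in\mathbb R/T\mathbb Z$ be the parameter of the point $a_K+rs$ nearest to $x_K$. Then $\langle\nabla s(x),\dot X(s')\rangle=1$ for all $s'$. Put
$$m_s=\sum_iw_i\delta_{X_i(s)},\qquad\mathcal M=\{m_s:s\in\mathbb R\}.$$

We next attach $K$ centers to each measure near $\mathcal M$. Let $R=5\eta$. Let $\Theta:\mathbb T^d\to\mathbb R^d$ be smooth, with $\Theta(y)=y$ for $|y|\le R$ and support in $\{|y|\le2R\}$. For $m$ near $m_s$, the implicit function theorem gives a unique $x_i(m)$ near $X_i(s)$ with
$$\int\Theta\big(z-x_i(m)\big)\,m(dz)=0.\tag{5.3}$$
Since the masses are distinct, $s\mapsto m_s$ is injective modulo $T$. So these local definitions agree and give a map $x(m)$ near $\mathcal M$.

If $u$ is smooth, then $u(x(m))$ is regular. Its derivative is $\mathcal D\xi$, where $\xi=\nabla u(x(m))$ and
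$$\mathcal D\xi(z)=\sum_iw_i\,D\Theta(z-x_i)^{\top}(\mathsf J_i^{-1})^{\top}\xi_i,\qquad\mathsf J_i=\int D\Theta(z-x_i)\,m(dz).\tag{5.4}$$
At $m=m_s$ we have $\mathcal D\xi(X_i(s))=\xi_i$. Finally, set $\phi(\sigma)=\cos(2\pi\sigma/T)$.

### 5.2. The convex case

Suppose that $h$ is convex. Since (C) fails, there are $p_1,e$ with $h(p_1+\tau e)=h(p_1)+\tau$ for small $|\tau|$. Let $q$ pause at $p_1$.

Take $P_K\equiv p_*$ and $P_i(s)=P^1(ns+s_i)$ for $i<K$. Choose the shifts $s_i$ so that the interiors of the sets $\{P_i=p_1\}$, $i<K$, cover $\mathbb R$. The number $K$ does not depend on $n$.

Let $(\beta_i)$ be a smooth periodic partition of unity subordinate to this cover. Put $k_i=\beta_ie/w_i$ for $i<K$, and $k_K=0$. Then $\langle k,\dot X\rangle=1$, and
$$\hat h(P+Ek)=\hat h(P)+E\qquad\text{for small }|E|.$$

Near $\Gamma$, with $s=s(x)$, define
$$v(x)=\int_0^s\langle P,\dot X\rangle+\langle P(s),x-X(s)\rangle,\qquad\theta(x)=s+\langle k(s),x-X(s)\rangle.$$
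The function $v$ is single-valued by (5.2), and $\theta$ is defined modulo $T$. On $\Gamma$ we have $\nabla v=P$ and $\nabla\theta=k$. Hence, for small $\varepsilon>0$, the function $u=v+\varepsilon\phi(\theta-t)$ satisfies
$$\mathcal R[u](t,X(s))=\hat h(P(s))\qquad\text{for all }t.$$

Let $\underline U$ be $u(t,x(m))$ multiplied by a regular cutoff equal to $1$ near $\mathcal M$. Let $F=\max_t\mathcal R[\underline U]$, and let $U$ be as in Lemma 3.1. Then $F(m_s)=\hat h(P(s))$, and so
$$\mathbb E[L(\dot X)]+F(m_s)=\langle P,\dot X\rangle=\frac d{ds}v(X(s)).$$
Taking $\gamma_s=X(s-t)$ in (3.1) gives
$$U(t,m_0)\le\varepsilon\phi(-t)=\underline U(t,m_0).$$
Lemma 3.1, with $t_0=T/2$, completes the proof in this case.

### 5.3. The non-convex case: five atoms

From now on $h$ is not convex. Fix $p_1,e$ with $e\cdot D^2h(p_1)e<0$, and let $q$ pause at $p_1$ and at $p_*+r$. Take
$$K=5,\qquad P_1=P_2=P^n,\qquad P_3=P_4=P_5\equiv p_*.$$
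The numbers $\eta$ and $n$ will be fixed in §5.4, independently of the present subsection.

Put $A(s)=\nabla^2\hat h(P(s))$. On $J$ we have $A=\mathrm{Id}$ and $\dot X=\mathbf r:=(r,\dots,r)$.

We first construct the linearization of the cylinder. The operator $S$ below will be the Hessian of a stationary solution along $\Gamma$, and $Y$ will be the variation of the orbit with the energy.

**Lemma 5.2.** *There are smooth $T$-periodic self-adjoint operators $S(s)$ on $\mathcal E$, and smooth $T$-periodic vectors $k(s),Y(s)$, such that:*

*(a) $S\dot X=\dot P$, $\ \dot k=-SAk$, $\ \langle k,\dot X\rangle=1$, and $\dot Y=A(SY+k)$;*

*(b) every solution of $\dot\kappa=-SA\kappa$ with $\langle\kappa,\dot X\rangle=0$ decays exponentially as $s\to+\infty$;*

*(c) $Y(s)\notin\mathbb R\dot X(s)$ for every $s$;*

*(d) $Y_5(0)=0$, and $(SY+k)_5\in\mathbb Rr$ for every $s$.*

*Proof.* We call $\dot\kappa=-SA\kappa$ the *adjoint equation*. If $S\dot X=\dot P$, then $\ddot X=AS\dot X$, so $\langle\kappa,\dot X\rangle$ is conserved.

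*Step 1. (A first choice of $S$.)* The space $\mathcal E$ is the orthogonal sum of the $A$-invariant subspaces
$$\begin{aligned}\mathcal E_0&=\{y_1=y_2,\ \ y_3=y_4=y_5\in\mathbb Rr\},\\ \mathcal E_1&=\{w_1y_1+w_2y_2=0,\ \ y_3=y_4=y_5=0\},\\ \mathcal E_2&=\{y_1=y_2=0,\ \ y_3,y_4,y_5\in\mathbb Rr,\ \ \textstyle\sum w_iy_i=0\},\\ \mathcal E_3&=\{y_1=y_2=0,\ \ y_3,y_4,y_5\perp r\}.\end{aligned}$$
We define $S$ block by block. Take $S=0$ on $\mathcal E_2$ and $S=\mathrm{Id}$ on $\mathcal E_3$.

Let $\mathbf e=(w_2e,-w_1e,0,0,0)\in\mathcal E_1$. Let $\beta\ge1$ be smooth and equal to $1$ outside one pause of $P^n$ at $p_1$. On $\mathcal E_1$ take
$$S=-\frac{\dot\beta}{\beta}\,\frac{\mathbf e\otimes\mathbf e}{\langle A\mathbf e,\mathbf e\rangle}$$
during that pause, and $S=0$ otherwise. Then $\beta\mathbf e$ solves the adjoint equation. During the pause $A$ is constant, so the time-$T$ map on $\mathcal E_1$ is the identity for every $\beta$.

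The subspace $\mathcal E_0$ contains $\dot X$ and $\dot P$. On it, take a smooth periodic self-adjoint $S$ with $S\dot X=\dot P$ that vanishes on $J$. This is possible because $\dot X\neq0$ everywhere and $\dot P=0$ on $J$. Let $k^0\in\mathcal E_0$ solve the adjoint equation with $k^0(0)=\mathbf r$.

*We can arrange that $b:=k^0(T)-\mathbf r\ne0$.* Suppose first that $Ak^0=c(s)\dot X$ on $[0,T]$. Then $\dot k^0=-c\dot P$. The fifth component gives $c\equiv1$, so $k^0=\mathbf r+P(0)-P$. At a time when $P^n=p_*+r$, we obtain $\langle k^0,\dot X\rangle=\alpha\ne1$, a contradiction.

So $Ak^0\notin\mathbb R\dot X$ at some time, which necessarily lies outside $J$. Choose an adjoint solution $\kappa\in\mathcal E_0$, orthogonal to $\dot X$, with $\langle\kappa,Ak^0\rangle>0$ near that time. Add $\tau\chi(s)\,\kappa\otimes\kappa$ to $S$, where $\chi\ge0$ is a bump function supported there. The derivative of $k^0(T)$ at $\tau=0$ is
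$$-\Big(\int\chi\,\langle\kappa,Ak^0\rangle\Big)\kappa(T)\ne0.$$
This proves the claim.

*Step 2. (The return map.)* Let $N$ be the orthogonal complement of $\mathbf r$ in $\mathcal E'=\mathcal E_0\oplus\mathcal E_1\oplus\mathcal E_2$. The time-$T$ map of the adjoint equation restricts to a map $\mathsf L:N\to N$ of positive determinant, which does not depend on $\beta$.

Let $f_1,f_2$ be an orthonormal basis of $\mathcal E_2$. Fix $\gamma>0$ with
$$\gamma^2(1-\alpha)T>\int_0^T\big(|\langle k^0,Ak^0\rangle|+|\langle\mathbf e,A\mathbf e\rangle|\big).$$
Put $\kappa_0=\mathbf e+\gamma f_1$ and $\kappa_1=\kappa_0+\mathsf L^{-1}b$. The vectors $\kappa_0,\kappa_1,f_1,f_2$ are linearly independent, and we complete them to a basis of $N$. Define $\mathsf M$ by
$$\kappa_1\mapsto\kappa_0\mapsto-\tfrac14\kappa_1,\qquad f_2\mapsto f_1\mapsto-\tfrac14f_2,$$
and by halving the remaining basis vectors. It has positive determinant and spectral radius $\frac12$.

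Symmetric matrices generate $\mathfrak{gl}(N)$ as a Lie algebra. Hence $\mathsf M\mathsf L^{-1}$ is a finite product of their exponentials. So for any $\delta<\alpha T$ we can change $S$ smoothly on $(0,\delta)$, and on $N$ only, so that the adjoint flow over $[0,\delta]$ is $\mathsf M\mathsf L^{-1}$ on $N$. By rescaling time, the intermediate flow maps are bounded independently of $\delta$.

Extend $S$ periodically. The return map on $N$ from time $\delta$ to time $T+\delta$ is $\mathsf M$, which proves (b). The adjoint solution given by
$$k=k^0+\beta\mathbf e+\gamma f_1\qquad\text{on }[\delta,T]$$
has $k(T)=\mathbf r+\mathsf L\kappa_1$. Therefore $k(T+\delta)=\mathbf r+\kappa_0=k(\delta)$, and $k$ is periodic. Also $\langle k,\dot X\rangle=1$.

*Step 3. (Construction of $Y$.)* By the choice of $\gamma$, the integral $\int_0^T\langle k,Ak\rangle$ is positive when $\beta\equiv1$. It tends to $-\infty$ as $\beta$ is raised inside the pause. Choose $\beta$ so that it vanishes.

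By (b), the periodic adjoint solutions are the multiples of $k$. The Fredholm alternative thus gives a periodic solution $Y\in\mathcal E'$ of $\dot Y=ASY+Ak$. After subtracting a multiple of $\dot X$, we obtain (d).

For (c), let $\kappa$ be the adjoint solution with $\kappa(\delta)=f_2$. It decays, and $\frac d{ds}\langle\kappa,Y\rangle=\langle\kappa,Ak\rangle$. On the intervals $[jT+\delta,(j+1)T]$ it takes the successive values $f_2,\ f_1,\ -\frac14f_2,\ -\frac14f_1,\dots$. Hence, for $s\in[0,T]$,
$$-\langle\kappa(s),Y(s)\rangle=\int_s^\infty\langle\kappa,Ak\rangle=\tfrac45\gamma T+O(\delta),$$
uniformly in $\beta$. This is nonzero if $\delta$ was chosen small. Since $\langle\kappa,\dot X\rangle=0$, (c) follows. ∎

**Lemma 5.3.** *The orbit extends to a smooth family $(X,P)(s,E)$, for small $|E|$, with $P$ and $X-s\mathbf r$ both $T$-periodic, such that*
$$\partial_sX=\nabla\hat h(P),\qquad\langle\partial_EP,\partial_sX\rangle-\langle\partial_sP,\partial_EX\rangle=1.\tag{5.5}$$
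*At $E=0$ we have $\partial_EX=Y$ and $\partial_EP=\Pi:=SY+k$.*

*Proof.* We first use an auxiliary parameter $I$. Let $\chi$ be a periodic bump function, supported in $J$, with integral $1$ over a period. For $i\le4$ put
$$P_i(s,I)=P_i(s)+I\,\Pi_i(s)+\chi(s)c_i(I),$$
$$X_i(s,I)=X_i(0)+I\,Y_i(0)+\int_0^sDh(P_i(s',I))\,ds'.$$
The implicit function theorem gives $c_i(I)$ with $\int_0^TDh(P_i)=Tr$. Since $\int_0^TA\Pi=\int_0^T\dot Y=0$, we have $c_i=O(I^2)$. So the derivatives at $I=0$ are $\Pi_i$ and $Y_i$. Set
$$\varpi(s,I)=\sum_{i\le4}w_i\big(\partial_IP_i\cdot\partial_sX_i-\partial_sP_i\cdot\partial_IX_i\big).$$
By (a), $\langle\Pi,\dot X\rangle-\langle\dot P,Y\rangle=1$. Hence $\varpi(s,0)=1-w_5\,\Pi_5\cdot r$, which has mean $1$.

We now choose the motion of the fifth atom so as to make the full sum independent of $s$. Parametrize the momenta near $p_*$ whose velocity is parallel to $r$ by their energy $g$:
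$$h(\mathsf p(g))=h(p_*)+g,\qquad Dh(\mathsf p(g))=r/\tau(g).$$
Then $r\cdot\mathsf p'=\tau$, $\ \mathsf p'(0)=r$, $\ \tau(0)=1$ and $\tau'(0)=-1$.

For a small continuous $T$-periodic function $g(z)$, let
$$\sigma_g(z)=T\int_0^z\tau(g)\Big/\int_0^T\tau(g).$$
In the Banach space of such functions, solve the ordinary differential equation
$$w_5\,\partial_Ig=\mu-\varpi(\sigma_g,I),\qquad\mu=\frac{\int_0^T\tau'(g)\,\varpi(\sigma_g,I)\,dz}{\int_0^T\tau'(g)\,dz},\qquad g|_{I=0}=0.$$
The right side has one more $z$-derivative than $g$, so the solution is smooth. The choice of $\mu=\mu(I)$ keeps $\int_0^T\tau(g)=T$. Therefore $\partial_z\sigma_g=\tau(g)$.

Let $z(s,I)$ be the inverse of $\sigma_{g(\cdot,I)}$, and put
$$X_5=a_5+zr,\qquad P_5=\mathsf p(g(z,I)).$$
Then $\partial_sX_5=Dh(P_5)$, and
$$\partial_IP_5\cdot\partial_sX_5-\partial_sP_5\cdot\partial_IX_5=\tau(g)\big[(g_I+g_zz_I)z_s-g_zz_sz_I\big]=g_I.$$
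The sum over the five atoms is thus $\varpi+w_5g_I=\mu(I)$.

At $I=0$ we have $\mu=1$ and $g_I=\Pi_5\cdot r$. By (d), $\partial_IP_5=\Pi_5$ and $\partial_IX_5=Y_5$ there. It remains to reparametrize by $E=\int_0^I\mu$. ∎

**Proposition 5.1.** *Near $\Gamma$ there are functions $u^\pm_\varepsilon(t,x)$, smooth in $(\varepsilon,t,x)$ for small $|\varepsilon|$ and $T$-periodic in $t$, with the following properties. Here $d_0=\operatorname{dist}(\cdot,\Gamma)$.*

*(i) The functions $v^\pm=u_0^\pm$ do not depend on $t$, and $\nabla v^\pm(X(s))=P(s)$. Moreover,*
$$c\,d_0^2\le v^+-v^-\le C\,d_0^2,\qquad\mathcal R[v^+]\ge\mathcal R[v^-]+c\,d_0^2.$$

*(ii) $\mathcal R[u^+_\varepsilon](t,x)\ge\mathcal R[u^-_\varepsilon](t',x)$ for all $t,t',x$.*

*(iii) $u_\varepsilon^+\ge u_\varepsilon^--C\varepsilon^2$. For some $\theta_0$,*
$$u^\pm_\varepsilon(t,X(0))=v^-(X(0))+\varepsilon\phi(\theta_0-t)+O(\varepsilon^2).$$

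*Proof.* Throughout, $x$ is close to $\Gamma$ and $E,E'$ are small. Let $\Gamma_E=X(\cdot,E)$ and $d_E=\operatorname{dist}(\cdot,\Gamma_E)$.

*Step 1. (An approximate complete integral.)* Write $x=X(s,E)+y$ with $y\perp\partial_sX(s,E)$, and put
$$\Sigma(x,E)=\int_0^s\langle P,\partial_sX\rangle(s',E)\,ds'+\langle P(s,E),y\rangle+\tfrac12\langle S(s)y,y\rangle.$$
By (5.2) and (5.5), $\int_0^T\langle P,\partial_sX\rangle=TE$. So $\Sigma$ increases by $TE$ in one turn around $\Gamma$.

We have $\nabla\Sigma=P$ on $\Gamma_E$. At $E=0$ we also have, on $\Gamma$,
$$\nabla^2\Sigma=S,\qquad\nabla\partial_E\Sigma=\Pi-SY=k.$$
For the first identity, note that the two forms agree on $\dot X^\perp$ and both send $\dot X$ to $\dot P$.

Let $\mathcal G(x,E)=\hat h(\nabla\Sigma)-E$. On $\Gamma_E$, (5.5) gives
$$\partial_E\mathcal G=\langle\partial_sX,\ \partial_EP-\nabla^2\Sigma\,\partial_EX\rangle-1=0.$$
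On $\Gamma$, at $E=0$, we have $\nabla\partial_E\mathcal G=SAk+\dot k=0$. Hence $|\partial_E\mathcal G|\le C(d_0+|E|)\,d_E$.

By (c), the map $(s,E)\mapsto X(s,E)$ is an embedding. Thus $|E-E'|\le C(d_E+d_{E'})$. Integrating in $E$, we obtain
$$|\mathcal G(x,E)-\mathcal G(x,E')|\le C\big(d_0+|E|+|E'|\big)\big(d_E^2+d_{E'}^2\big).\tag{5.6}$$

*Step 2. (Absorbing the error.)* By (b) and duality, solutions of $\dot y=ASy$ decay exponentially modulo $\dot X$ as $s\to-\infty$. So
$$\mathsf Q_s(y(s))=\int_{-\infty}^s\operatorname{dist}\big(y(s'),\mathbb R\dot X(s')\big)^2ds'$$
defines a periodic nonnegative quadratic form with kernel $\mathbb R\dot X(s)$. In the coordinates of Step 1, put $\ell(x,E)=\mathsf Q_s(y)$. This is comparable to $d_E^2$.

The vector field $\nabla\hat h(\nabla\Sigma)$ is tangent to $\Gamma_E$, so $\langle\nabla\hat h(\nabla\Sigma),\nabla\ell\rangle$ and its gradient vanish on $\Gamma_E$. At $E=0$ the linearization of the field is $AS$, and this function equals $d_0^2+O(d_0^3)$. By continuity of its Hessian, it is at least $\frac12d_E^2$.

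Put $\Sigma^\pm=\Sigma\pm c_1\ell$ and $\mathcal G^\pm=\hat h(\nabla\Sigma^\pm)-E$. For small $c_1>0$ we have $\pm(\mathcal G^\pm-\mathcal G)\ge\frac{c_1}4d_E^2$. With (5.6), after shrinking the neighborhoods,
$$\mathcal G^+(x,E)\ge\mathcal G^-(x,E')+c\,d_E^2.\tag{5.7}$$

*Step 3. (Envelopes.)* Let $E^\pm(t,x)$ be the small solution of $E=\varepsilon\phi'\big(\partial_E\Sigma^\pm(x,E)-t\big)$. Put
$$u^\pm_\varepsilon=\Sigma^\pm-E\,\partial_E\Sigma^\pm+\varepsilon\phi(\partial_E\Sigma^\pm-t),\qquad\text{evaluated at }E=E^\pm.$$
In one turn, $\Sigma^\pm$ increases by $TE$ and $\partial_E\Sigma^\pm$ increases by $T$. So these functions are single-valued.

Differentiation gives $\nabla u^\pm_\varepsilon=\nabla\Sigma^\pm(x,E^\pm)$ and $\partial_tu_\varepsilon^\pm=-E^\pm$. Thus $\mathcal R[u^\pm_\varepsilon]=\mathcal G^\pm(x,E^\pm)$. Now (5.7) gives (i) and (ii).

Finally,
$$u_\varepsilon^\pm=v^\pm+\varepsilon\phi(\theta^\pm-t)+O(\varepsilon^2),\qquad\theta^\pm=\partial_E\Sigma^\pm(\cdot,0),$$
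and $\theta^+-\theta^-=O(d_0)$. Since $c\,d_0^2-C|\varepsilon|d_0\ge-C'\varepsilon^2$, (iii) follows. ∎

### 5.4. The non-convex case: from five atoms to measures

Mass near an atom need not follow that atom, because its momentum may lie where $h$ is concave. We control this mass during the time interval $J$, when all momenta equal $p_*$.

Let $h_*(p)=h(p_*+p)-h(p_*)-r\cdot p$. There are $c_0,c_*>0$ such that
$$h_*\big((a+b)y\big)-h_*(ay)\ge c_*\,ab\,|y|^2\qquad\text{if }a,b\ge0\text{ and }a|y|\le c_0.\tag{5.8}$$
Indeed, when $(a+b)y$ lies in a fixed small ball, this follows from uniform convexity. Otherwise it follows, for small $c_0$, from the global bound $h_*(p)\ge c|p|^2$.

Choose smooth $T$-periodic functions $\varphi_1,\varphi_2$ as follows. The function $\varphi_1$ is positive, with $\dot\varphi_1>0$ outside a compact interval $J'\subset\operatorname{int}J$. The function $\varphi_2$ is nonnegative, supported in $\operatorname{int}J$, and positive on $J'$.

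Where $\varphi_2=0$, we have $\dot\varphi_2=0$ and $\dot\varphi_1>0$. By compactness there is a smooth periodic $\nu\ge0$, supported in $J$ and equal to a large constant on $\operatorname{supp}\varphi_2$, with
$$\omega\dot\varphi_1+\dot\varphi_2+2c_*\nu\varphi_2\ge c\qquad\text{for all }s\text{ and all }\omega\in[\tfrac1{100},1].\tag{5.9}$$
**We now fix $\eta$ so small that $R\max\nu\le c_0$, and then fix $n$.**

Let $\ell_\eta$ be smooth, radial and nondecreasing in $|y|$, with $\ell_\eta\le|y|^2$. We require it to equal $|y|^2$ for $|y|\le\eta/2$ and to be constant for $|y|\ge\eta$. Then $\ell_\eta\ge|y|^2/100$ for $|y|\le R$. Let $\chi_\eta$ be smooth, equal to $0$ for $|y|\le\eta$ and to $1$ for $|y|\ge2\eta$. Define
$$b_i(s,y)=\tfrac12\nu(s)|y|^2+\chi_\eta(y)\,\big(p_*-P_i(s)\big)\cdot y\qquad(|y|\le R),$$
$$\psi_i(s,y)=c_2\big(\varphi_1(s)\ell_\eta(y)+\varphi_2(s)|y|^2\big)+\Lambda\big(|y+\zeta_i(s)|-3\eta\big)_+^2\qquad(y\in\mathbb R^d).$$
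Extend $b_i$ smoothly to the torus, with support in $\{|y|\le2R\}$. Put
$$\mathcal L_i[g]=\partial_sg+h(P_i+D_yg)-h(P_i)-Dh(P_i)\cdot D_yg.$$

**Lemma 5.4.** *If $c_2>0$ is small, then $\mathcal L_i[b_i+\psi_i]-\mathcal L_i[b_i]\ge c|y|^2$ for $|y|\le R$, uniformly in $\Lambda\ge1$.*

*Proof.* Let $s\in J$. Then $P_i=p_*$, $\ \zeta_i=\dot\zeta_i=0$ and $D_yb_i=\nu y$. Also $D_y\psi_i=\nu'y$ for some $\nu'(s,y)\ge2c_2\varphi_2$. The difference equals
$$c_2\big(\dot\varphi_1\ell_\eta+\dot\varphi_2|y|^2\big)+h_*\big((\nu+\nu')y\big)-h_*(\nu y),$$
and (5.8) and (5.9) apply.

Now let $s\notin J$, so that $\nu=\varphi_2=0$ and $\dot\varphi_1\ge c$. If $|y|\le\eta$, then $b_i$ and the last term of $\psi_i$ vanish. The difference is then at least $c_2\dot\varphi_1\ell_\eta-Cc_2^2|y|^2$.

If $|y|>\eta$, then $D\ell_\eta=0$. Where the last term of $\psi_i$ is nonzero, we have $|y|>2\eta$, and hence $P_i+D_yb_i=p_*$. Since $\dot\zeta_i=Dh(P_i)-r$, the difference equals
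$$c_2\dot\varphi_1\ell_\eta+h_*(D_y\psi_i)\ge c|y|^2.\qquad∎$$

Near $\mathcal M$, define the regular function
$$B(m)=\sum_i\int b_i\big(s(x(m)),\,z-x_i(m)\big)\,m(dz).$$

Fix a partition $(\Omega_i)$, and view $\{X(s):s\in\mathbb R\}$ as a curve in $\mathcal H$. Let $\Delta(Z)$ be the distance from $Z$ to this curve, and let $\mathcal N_\rho=\{\Delta<\rho\}$.

For $Z\in\mathcal N_\rho$ with $\rho$ small, let $x\in\mathcal E$ be the lift of $x(\text{law of }Z)$ that is close to $Z$. Put
$$s=s(x),\qquad y=Z-x,\qquad\delta=\|y\|_2.$$
Since $x$ is Lipschitz in $Z$, $\Delta$ is comparable to $d_0(x)+\delta$. Define
$$\Psi(Z)=\sum_i\mathbb E\big[\psi_i(s,y)\mathbf 1_{\Omega_i}\big].$$
This function is $C^1$ and is comparable to $\delta^2$.

**Lemma 5.5.** *There are $\Lambda$ and $\rho_0>0$ such that, for $Z\in\mathcal N_{\rho_0}$ and $\xi,\xi'\in\mathcal E$ within distance $\rho_0$ of $P(s)$,*
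$$\hat h(\mathcal D\xi+D\hat B+D\Psi)-\hat h(\xi)\ \ge\ \hat h(\mathcal D\xi'+D\hat B)-\hat h(\xi')+c\,\delta^2.$$

*Proof.* Let $\mathcal B$ be the event $\{|y|>R\}$, and put $\beta=\mathbb E[|y|^2\mathbf 1_{\mathcal B}]$. Then $\mathbb P(\mathcal B)\le C\beta\le C\delta^2$. Constants in $O(\cdot)$ do not depend on $\Lambda$, while those in $O_\Lambda(\cdot)$ may. We write $o(\delta^2)$ for terms whose ratio to $\delta^2$ tends to zero with $\rho_0$, for fixed $\Lambda$. We suppress the index $i$ on $\Omega_i$.

By (5.3) and (5.4),
$$\mathbb E[y\mathbf 1_{\Omega_i\setminus\mathcal B}]=O(\beta),\qquad\mathsf J_i=w_i\mathrm{Id}+O(\beta).\tag{5.10}$$
Consequently, for bounded $\xi$, $\mathcal D\xi$ is bounded and equals $\xi+O(\beta)$ outside $\mathcal B$.

Let $j\in\{0,1\}$ and $g=b+j\psi$. The function $\hat B+j\Psi$ depends on $Z$ both directly and through $x$. Let $\varrho\in\mathcal E$ be its gradient in $x$ at fixed $Z$. On $\mathcal B$ we have $|\partial_s\psi|+|D_y\psi|\le C\Lambda|y|^2$. So, for bounded $x'\in\mathcal E$,
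$$\langle\varrho,x'\rangle=\mathbb E\Big[\big(\partial_sg\,\langle\nabla s,x'\rangle-D_yg\cdot x'\big)\mathbf 1_{\mathcal B^c}\Big]+O(\Lambda\beta).\tag{5.11}$$

Near $y=0$, the function $g$ is a multiple of $|y|^2$. So for $|y|\le R$ we have $\partial_sg=O_\Lambda(|y|^2)$, and $D_yg$ is linear in $y$ up to $O_\Lambda(|y|^2)$. By (5.10) and (5.11), $\varrho=O_\Lambda(\delta^2)$. In particular, $|\varrho|\le1$ if $\rho_0$ is small.

Let $\Xi=\mathcal D\xi+D\hat B+jD\Psi$. Then
$$\Xi=\xi+D_yg+\varrho+O(\beta)\ \text{ on }\mathcal B^c,\qquad\Xi=jD_y\psi+O(1)\ \text{ on }\mathcal B.$$
Taylor expansion gives
$$\mathbb E[h(\Xi)\mathbf 1_{\mathcal B^c}]=\mathbb E[h(\xi+D_yg)\mathbf 1_{\mathcal B^c}]+\langle\varrho,\dot X(s)\rangle+O(\beta)+o(\delta^2).$$
Moreover, on $\mathcal B^c$,
$$h(\xi+D_yg)-h(\xi)=h(P+D_yg)-h(P)+\big(Dh(\xi)-Dh(P)\big)\cdot D_yg+O_\Lambda\big(|\xi-P|\,|y|^2\big).$$
By (5.10), the last two terms have expectation $o(\delta^2)$ over $\mathcal B^c$. Apply (5.11) with $x'=\dot X(s)$. We obtain
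$$\hat h(\Xi)-\hat h(\xi)=\mathbb E\big[\mathcal L[g]\mathbf 1_{\mathcal B^c}\big]+\mathbb E[h(\Xi)\mathbf 1_{\mathcal B}]+O(\Lambda\beta)+o(\delta^2).\tag{5.12}$$

If $j=0$, the second term on the right is $O(\beta)$. On $\mathcal B$ we have $|y+\zeta|-3\eta\ge|y|/5$, so $|D_y\psi|\ge(\frac25\Lambda-C)|y|$. Hence, if $j=1$, that term is at least $(c\Lambda^2-C)\beta$ by (A).

Subtract (5.12) for $(\xi',j=0)$ from (5.12) for $(\xi,j=1)$. By Lemma 5.4, the difference is at least
$$c(\delta^2-\beta)+(c\Lambda^2-C\Lambda)\beta-o(\delta^2).$$
Choose $\Lambda$ large and then $\rho_0$ small. ∎

### 5.5. Proof of Theorem 2.1

Only the non-convex case remains.

*Step 1. (Local barriers.)* Let $V$ be a regular function on $\mathcal P_2$ that equals $v^-(x(m))+B(m)$ near $\mathcal M$. On $\mathcal N_\rho$, put
$$W_\varepsilon(t,Z)=u^+_\varepsilon(t,x)+\hat B(Z)+\Psi(Z).$$
Fix $\rho$ so small that $V=v^-(x)+B$ on $\mathcal N_\rho$, and that Lemma 5.5 applies there to the gradients of $u_\varepsilon^\pm$ for all small $\varepsilon$. That lemma and Proposition 5.1(i) give
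$$c\Delta^2\le W_0-\hat V\le C\Delta^2,\qquad\mathcal R[W_0]\ge\mathcal R[\hat V]+c\Delta^2.\tag{5.13}$$
Choose $c_3>0$ and $\rho'<\rho/2$ such that
$$W_0-\hat V\ge2c_3\ \text{ where }\Delta\ge\rho/2,\qquad W_0-\hat V\le c_3/2\ \text{ on }\mathcal N_{\rho'}.$$

A *labeling* $\iota$ consists of a partition $(\Omega_i)$ with $\mathbb P(\Omega_i)=w_i$ and a lattice-valued $\mathsf n\in\mathcal H$. Applying the construction to $Z-\mathsf n$, with this partition, gives $\mathcal N^\iota_\rho$ and $W^\iota_\varepsilon$. All constants are independent of $\iota$.

If the law of $Z$ is close enough to some $m_s$, then $Z\in\mathcal N^\iota_{\rho'}$ for some $\iota$. Indeed, the events that $Z$ lies near $X_i(s)$ on the torus have probabilities close to $w_i$. Since $\Omega$ is atomless, they can be adjusted to form the required partition.

*Step 2. (The potential.)* Let $\chi_1$ be a regular cutoff that equals $1$ near $\mathcal M$. Take its support so close to $\mathcal M$ that the preceding observation applies there. Define
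$$\underline U=V+\chi_1(m)\,(u_\varepsilon^--v^-)(t,x(m)),\qquad F=\max_t\mathcal R[\underline U](t,\cdot).$$
The function $F$ is Lipschitz. It equals $\mathcal R[V]+O(\varepsilon)$ everywhere, and it equals $\mathcal R[V]$ outside $\operatorname{supp}\chi_1$.

We claim that, for small $\varepsilon>0$,
$$\mathcal R[W_\varepsilon]\ge\hat F\quad\text{and}\quad W_\varepsilon\ge\underline U-C\varepsilon^2\qquad\text{on }\mathcal N_\rho.\tag{5.14}$$
Choose $\rho''>0$ with $\chi_1=1$ on $\mathcal N_{\rho''}$. On that set, $\underline U=u^-_\varepsilon+B$. So Lemma 5.5 and Proposition 5.1(ii) give
$$\mathcal R[W_\varepsilon](t,Z)-\mathcal R[\underline U](t',Z)\ge\mathcal R[u^+_\varepsilon](t,x)-\mathcal R[u^-_\varepsilon](t',x)\ge0$$
for all $t,t'$. The second inequality in (5.14) follows there from Proposition 5.1(iii).

On $\mathcal N_\rho\setminus\mathcal N_{\rho''}$, both inequalities hold with a uniform margin at $\varepsilon=0$, by (5.13). The two sides change by $O(\varepsilon)$, which proves the claim.

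*Step 3. (A global supersolution.)* Put
$$\overline U(t,Z)=\min\Big\{\hat V(Z)+c_3,\ \inf_{\iota:\ Z\in\mathcal N^\iota_\rho}W^\iota_\varepsilon(t,Z)\Big\}.$$
For small $\varepsilon$, we have $W_\varepsilon^\iota>\hat V+c_3$ on $\mathcal N_\rho^\iota\setminus\mathcal N_{\rho/2}^\iota$. So $\overline U$ is bounded and Lipschitz. By (5.14), $\overline U\ge\underline U-C\varepsilon^2$.

Suppose that a test function $\Phi$ touches $\overline U$ from below at $(t_0,Z_0)$. There are two cases.

If $\overline U=\hat V+c_3$ at this point, then the law of $Z_0$ lies outside $\operatorname{supp}\chi_1$, by Step 1. Also $\Phi$ touches $\hat V+c_3$ from below. Hence $\mathcal R[\Phi]=\mathcal R[\hat V]=\hat F$ there.

Otherwise, take a minimizing sequence $\iota_j$ at $(t_0,Z_0)$. For large $j$ we have $Z_0\in\mathcal N^{\iota_j}_{\rho/2}$. The point $(t_0,Z_0)$ minimizes $W^{\iota_j}_\varepsilon-\Phi$ on a fixed ball, up to an error that tends to zero. Ekeland's principle gives points $(t_j,Z_j)\to(t_0,Z_0)$ at which the derivative of $W^{\iota_j}_\varepsilon-\Phi$ tends to zero. By (5.14), $\mathcal R[\Phi]\ge\hat F$ at $(t_0,Z_0)$.

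Thus $\overline U$ is a supersolution.

*Step 4. (Conclusion.)* Let $U$ be as in Lemma 3.1. By comparison, $\hat U\le\overline U+C\varepsilon^2$. At $Z=X(0)$, both $B$ and $\Psi$ vanish. So Proposition 5.1(iii) gives
$$U(t,m_0)\le V(m_0)+\varepsilon\phi(\theta_0-t)+C\varepsilon^2\quad\text{for all }t\ge0,$$
$$\max_t\underline U(t,m_0)\ge V(m_0)+\varepsilon-C\varepsilon^2.$$
For small $\varepsilon$, Lemma 3.1 applies with any $t_0\ge0$ such that $\phi(\theta_0-t_0)=-1$. ∎

## 6. A counterexample under the pointwise condition

Remark B.1 of [BZ] points out that the pointwise Barles–Souganidis condition does not give (i-SCA). In fact it does not give convergence either.

**Proposition 6.1.** *For every $d\ge1$ there are a convex $h$ satisfying (A) and a Lipschitz $F$ with the following properties. The equation has a non-stationary periodic solution, so $\lambda=0$. Nevertheless, $H(p,m)=h(p)-F(m)$ satisfies the pointwise condition: for every $\delta>0$ there is $\psi_\delta>0$ such that*
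$$H(p+q,m)\ge\delta,\quad H(q,m)\le0\quad\Longrightarrow\quad\mu H(p/\mu+q,m)\ge H(p+q,m)+\psi_\delta(1-\mu)$$
*for all $m,p,q$ and all $\mu\in(0,1]$.*

*Proof.* Let $g\ge0$ be smooth, even and convex. Let it equal $\tau^2/2$ for $|\tau|\ge\frac14$, and be affine and non-constant on a subinterval of $(0,\frac14)$. Take $r=e_1$ and $h(p)=g(|p+2r|)$. Then $p_*=-r$ and $h(p_*)=\frac12$.

The set $\Phi(\mathbb R^d)$ contains $(v,|v|^2-2r\cdot v)$ for all $|v|\ge\frac14$. Hence $(r,3)\in\mathcal C$, and (5.1) holds with $\alpha=\frac12$. The construction of §5.2 gives $F\ge\alpha h(p_*)=\frac14$ on $\mathcal M$. Replace $F$ by $\max\{F,\frac14\}$. This does not change $F$ on $\mathcal M$, so the argument of §5.2 still produces a non-stationary periodic solution.

Now let $p,q,m$ satisfy the two hypotheses, and put $f(\tau)=H(q+\tau p,m)$. By convexity, and since $f(0)\le0$,
$$\mu f(1/\mu)-f(1)\ge(1-\mu)\big(f'(1)-f(1)\big)\ge(1-\mu)\int_0^1\tau f''(\tau)\,d\tau.$$
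Since $h(p+q)>\frac14$, we have $D^2h=\mathrm{Id}$ within distance $\frac14$ of $p+q$. The integral is therefore at least $\frac12|p|\min\{|p|,\frac14\}$. Finally, $q$ lies in a fixed bounded set and $h(p+q)-h(q)\ge\delta$. So $|p|$ is bounded below in terms of $\delta$. ∎

## Appendix A. Convergence under (C) or (R)

After adding a constant to $F$, we may assume that $\lambda=0$. Then $U$ is bounded and Lipschitz.

As in [BS1, BZ], it suffices to show that $\partial_tU\le o(1)$ as $t\to\infty$, uniformly in $m$. Indeed, choose $t_j\to\infty$ such that $U(t_j,\cdot)$ converges uniformly. By comparison, $U(t_j+\cdot,\cdot)$ converges uniformly on $[0,\infty)\times\mathcal P_2$. Its limit is bounded, Lipschitz and nonincreasing in time, so it converges uniformly as $t\to\infty$. Hence so does $U$.

### A.1. Condition (R)

We use the scaling argument of Bénilan–Crandall [BC]. For $\sigma\ge1$ we have $\hat h(P)\le\hat h(\sigma P)$, so $U(\sigma t,m)/\sigma$ is a subsolution. Comparison gives
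$$U(\sigma t,m)-U(t,m)\le2(\sigma-1)\|U\|_\infty.$$
Thus $\partial_tU\le2\|U\|_\infty/t$.

### A.2. Condition (C)

We reparametrize almost optimal paths, as in [DS, II]. Let $t\ge1$, and let $\gamma$ be optimal in (3.1) up to an error $\delta\le1$. Then $\int_0^t\mathbb E|\dot\gamma|^2\le Ct$. We first prove that, for large $M$,
$$\int_0^t\mathbb E\big[|\dot\gamma|^2\mathbf 1_{\{|\dot\gamma|>M\}}\big]\le C\big(tM^{-1/2}+\delta\big).\tag{A.1}$$

Split $[0,t]$ into intervals $I$ of length between $1$ and $2$. Let $z_I$ be a shortest representative, modulo $\mathbb Z^d$, of $\int_I\dot\gamma\,\mathbf 1_{\{|\dot\gamma|>M\}}$. On $I$, replace $\dot\gamma$ by $\dot\gamma\,\mathbf 1_{\{|\dot\gamma|\le M\}}+z_I/|I|$.

On the torus, the new path agrees with $\gamma$ at the endpoints of each $I$, so it is a competitor. In between, it stays within distance $2\vartheta_I$ of $\gamma$, where
$$\vartheta_I=\min\Big\{\sqrt d,\ \int_I|\dot\gamma|\mathbf 1_{\{|\dot\gamma|>M\}}\Big\}\ge|z_I|,\qquad\sum_I\mathbb E[\vartheta_I^2]\le Ct/M.$$
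By Cauchy–Schwarz, the added drift and the change in $F$ cost at most $CtM^{-1/2}$. The truncation saves at least $c$ times the left side of (A.1). This proves (A.1).

The convex function $\sigma\mapsto\sigma L(v/\sigma)=\max_p\big(p\cdot v-\sigma h(p)\big)$ is differentiable at $\sigma=1$. Indeed, the maximizers form a convex set on which $h$ is affine, hence constant by (C). By Dini's theorem, the quotient
$$\varepsilon^{-1}\Big[(1+\varepsilon)L\Big(\frac v{1+\varepsilon}\Big)+(1-\varepsilon)L\Big(\frac v{1-\varepsilon}\Big)-2L(v)\Big]$$
decreases to zero locally uniformly in $v$ as $\varepsilon\downarrow0$. For $\varepsilon\le\frac12$ it is at most $C(1+|v|^2)$.

Running $\gamma$ over the time $\sigma t$ costs
$$j(\sigma)=\hat G(\gamma_0)+\sigma\int_0^t\big(\mathbb E[L(\dot\gamma/\sigma)]+\hat F(\gamma)\big)\ \ge\ \hat U(\sigma t,Z).$$
By (A.1), there is a modulus $\omega$, independent of $t$ and $Z$, with
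$$j(1+\varepsilon)+j(1-\varepsilon)-2j(1)\le\varepsilon\big(t\,\omega(\varepsilon)+C\delta\big).$$
Also $j(1)-j(1-\varepsilon)\le2\|U\|_\infty+\delta$. Since $j$ is convex, for $0<\varepsilon'\le\varepsilon$ we get
$$\frac{\hat U((1+\varepsilon')t,Z)-\hat U(t,Z)-\delta}{\varepsilon'}\le\frac{j(1+\varepsilon)-j(1)}{\varepsilon}\le t\,\omega(\varepsilon)+C\delta+\frac{2\|U\|_\infty+\delta}{\varepsilon}.$$
Let $\delta\to0$ and then $\varepsilon'\to0$. This gives $\partial_tU\le\omega(\varepsilon)+2\|U\|_\infty/(\varepsilon t)$. Taking $\varepsilon=t^{-1/2}$ completes the proof of Theorem 2.2. ∎
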